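\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\iv}{\mathsf{iv}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\TDD}{\mathsf{twDD}}
\newcommand{\Cat}{\mathcal C}
\newcommand{\Hyp}{\mathcal H}

\title{A Short Tractability Proof for Block-Cooperating Constraints with Bounded twDD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y on
cooperating global constraints whose hypergraph has a double dual of bounded
treewidth (twDD). We give a short proof that consists of one exchange argument
and one pass down a tree. It builds no quotient instances and uses no earlier
tractability theorem.

We assume cooperation in the form that the original proof uses: representative
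assignments can be computed in polynomial time for each \emph{block}, that is,
each maximal set of variables lying in the same constraints. The printed
definition of cooperation implies this for every catalogue closed under
renaming of variables. Some such proviso is necessary, because the theorem read
literally, without one, would imply $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Constraint solvers owe much of their modelling power to \emph{global
constraints}, which are specified by an algorithm and a short description. Such
a constraint may allow exponentially many assignments. Tractability results
for constraints given as tables therefore need not carry over, particularly
when several large constraints overlap.

\begin{example}\label{ex:running}
Let $X_1,\ldots,X_m$, where $m\geq 3$, be disjoint sets of $n$ Boolean
variables each. On each scope $X_i\cup X_{i+1}$, for $i<m$, place a constraint
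prescribing the number of ones, together with any number of clauses that have
exactly this scope. These problems have treewidth at least $2n-1$, and their
tables can have exponential size. We will see that they can nevertheless be
solved in polynomial time.
\end{example}

Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y~\cite{CJTZ} introduced two
conditions to handle problems of this kind. One restricts the structure, through
a width measure called twDD. The other, called \emph{cooperation}, asks that
overlapping constraints distinguish only a few kinds of assignment, and that an
example of each kind be easy to find. Their main
theorem~\cite[Theorem~4]{CJTZ} asserts that the two conditions together give
tractability. Its proof repeatedly forms a quotient instance, with a new
variable, a domain of equivalence classes and new constraints. It then applies
the bounded-treewidth theorem of Dalmau, Kolaitis and Vardi~\cite{DKV} to the
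last quotient. We know of no other proof. Related work of
Thorstensen~\cite{Thorstensen} uses a different hypothesis, which bounds the
number of partial solutions on the overlaps.

To obtain a simpler proof, we leave the instance unchanged. Any solution can be
rewritten, one block of variables at a time, so that it uses only representative
assignments. A pairwise consistency test on these representatives then decides
the instance. Both ideas have a history. The rewriting is Freuder's
interchangeability argument~\cite{Freuder} applied to blocks, and it also
underlies the quotients of~\cite{CJTZ}. The passage from pairwise to global
consistency along a tree goes back to Beeri et al.~\cite{BFMY}, and its use
without computing the tree appears in~\cite{DKV,ChenDalmau}. Our contribution
is to combine the two directly. The whole argument is in
Section~\ref{sec:main}, and needs only the definitions and the properties
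(T1)--(T3) that we read off from them.

One point in the statement needs correcting. In~\cite{CJTZ}, cooperation is
\emph{defined} for the full intersection of a set of scopes, but is
\emph{applied} to a block, which may be smaller. We prove the theorem under the
hypothesis as it is applied. Section~\ref{sec:coop} shows that this covers the
printed definition whenever the catalogue is closed under renaming of
variables, and that it covers the counting, table and negative constraints
treated in~\cite{CJTZ}. We do not prove the literal statement for arbitrary
catalogues: we show that it is false unless $\mathrm P=\mathrm{NP}$.

\section{Global Constraints and Instances}

We work in the framework of~\cite{CJTZ}, with lighter notation. Each variable
has a finite non-empty domain, and an \emph{assignment} of a set of variables
gives each of them a value from its domain. We write $\theta|_X$ for the
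restriction of $\theta$ to $X$, and $\mu\oplus\nu$ for the union of assignments
of disjoint sets. Two assignments \emph{agree} if they coincide on their common
variables.

\begin{definition}[Constraints and catalogues]
A \emph{global constraint} $c$ consists of an algorithm and a description. The
description specifies a set of variables $\vars(c)$, the \emph{scope}. From the
description, the algorithm decides in polynomial time whether a given assignment
of the scope \emph{satisfies} $c$. A \emph{catalogue} is a set of global
constraints.
\end{definition}

The size of a constraint is that of its description. As usual, a single
polynomial is understood to bound the evaluation time throughout a catalogue.

\begin{example}[Three kinds of constraint]
A \emph{table} constraint lists the assignments that it allows. A
\emph{negative} constraint lists those that it forbids, so a clause is a
negative constraint with one entry. A \emph{counting} constraint is one whose
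verdict depends only on how many variables take each value.
\end{example}

\begin{definition}[Instances]
An \emph{instance} $P=\langle V,C\rangle$ consists of a finite set $V$ of
variables and a finite set $C$ of constraints with scopes in $V$. A
\emph{solution} is an assignment of $V$ that satisfies every member of $C$.
\end{definition}

Variables that lie in no scope can be discarded, so we assume that there are
none. A class of instances is \emph{tractable} if the existence of a solution
can be decided in polynomial time on that class.

\section{Blocks and Structural Restrictions}

The structural condition concerns the \emph{hypergraph} of an instance, whose
vertices are the variables and whose hyperedges are the scopes. For a class of
hypergraphs $\Hyp$ and a catalogue $\Cat$, we write $\CSP(\Hyp,\Cat)$ for the
instances with hypergraph in $\Hyp$ and all constraints in $\Cat$.

\begin{definition}[Blocks]
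A \emph{block} of an instance is a maximal non-empty set of variables that lie
in exactly the same scopes. For a block $X$, let $S_X$ be the set of constraints
whose scopes contain $X$.
\end{definition}

The blocks partition the variables, and a constraint outside $S_X$ involves no
variable of $X$.

\begin{definition}[Treewidth and twDD]
A \emph{tree decomposition} of a hypergraph is a tree with a set $\lambda(t)$ of
vertices at each node $t$. Each hyperedge must lie within some $\lambda(t)$, and
the nodes whose sets contain any given vertex must form a non-empty subtree. The
\emph{treewidth} is the least possible value of $\max_t|\lambda(t)|-1$.

The \emph{dual} $G^*$ of $G=\langle V,H\rangle$ has vertex set $H$, and its
hyperedges are the distinct sets $E_v=\{h\in H\mid v\in h\}$ for $v\in V$. We
write $\TDD(G)$ for the treewidth of $G^{**}$, and $\TDD(\Hyp)$ for its supremum
over $G\in\Hyp$.
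\end{definition}

Let $G$ be the hypergraph of an instance. The vertices of $G^{**}$ are the sets
$E_v$, and its hyperedges are the sets $\{E_v\mid v\in h\}$ for $h\in H$. Also,
$E_u=E_v$ exactly when $u$ and $v$ lie in the same block. So if $\TDD(G)\leq k$,
we can take a decomposition witnessing this and put
$B_t=\{v\mid E_v\in\lambda(t)\}$, to obtain a tree in which
\begin{description}
\item[(T1)] each $B_t$ is a union of at most $k+1$ blocks;
\item[(T2)] each scope lies within some $B_t$;
\item[(T3)] for each variable $v$, the nodes $t$ with $v\in B_t$ form a
non-empty subtree.
\end{description}

\begin{example}\label{ex:width}
The blocks in Example~\ref{ex:running} are $X_1,\ldots,X_m$. The double dual is
a path, so the twDD is $1$.
\end{example}

\section{Cooperating Catalogues}\label{sec:coop}

We now turn to the condition on the constraints. For a finite non-empty set $S$
of constraints, let $\vars(S)$ be the union of their scopes and $\iv(S)$ the
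intersection.

\begin{definition}[Representatives]
Let $X\subseteq\iv(S)$. For an assignment $\mu$ of $X$, let $\ext_S(\mu)$ be the
set of assignments $\nu$ of $\vars(S)-X$ such that $\mu\oplus\nu$ satisfies
every constraint in $S$. A set $R$ of assignments of $X$ \emph{represents}
$(S,X)$ if, for every assignment $\mu$ of $X$, some $\rho\in R$ has
$\ext_S(\rho)=\ext_S(\mu)$.
\end{definition}

\begin{definition}[Cooperation]
A catalogue $\Cat$ is
\begin{itemize}
\item \emph{cooperating} if, given a finite non-empty $S\subseteq\Cat$, a set
representing $(S,\iv(S))$ can be computed in polynomial time;
\item \emph{block-cooperating} if, given an instance over $\Cat$ and one of its
blocks $X$, a set representing $(S_X,X)$ can be computed in polynomial time.
\end{itemize}
\end{definition}

The first condition is Definition~14 of~\cite{CJTZ}. The second is what the
proof of Theorem~3 of~\cite{CJTZ} uses when it computes the domain of the
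variable that replaces a block. The sets $X$ and $\iv(S_X)$ can differ: in
Example~\ref{ex:running} we have $\iv(S_{X_1})=X_1\cup X_2$.

The rest of this section examines these hypotheses, and is not needed for the
proof of Theorem~\ref{thm:main}. We first show that the printed condition
suffices when constraints are not tied to particular variable names. Call a
catalogue \emph{closed under renaming} if replacing variables of a member by
distinct fresh variables, with the same domains, gives another member, whose
description can be computed in polynomial time.

\begin{proposition}\label{prop:rename}
A cooperating catalogue that is closed under renaming is block-cooperating.
\end{proposition}
\begin{proof}
Let $X$ be a block and let $S=S_X$. Form a copy $S'$ of $S$ in which each
variable outside $X$ is replaced throughout by its own fresh copy. Then
$\iv(S\cup S')=X$, so we can compute a set representing $(S\cup S',X)$. Up to
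the names of the variables,
\[
\ext_{S\cup S'}(\mu)=\ext_S(\mu)\times\ext_S(\mu).
\]
Since $A\times A=B\times B$ implies $A=B$, the same set represents $(S,X)$.
\qed
\end{proof}

Without any such proviso, the printed condition is too weak.

\begin{proposition}\label{prop:hard}
There are a cooperating catalogue $\Cat$ and a class $\Hyp$ with
$\TDD(\Hyp)\leq1$ such that $\CSP(\Hyp,\Cat)$ is NP-hard.
\end{proposition}
\begin{proof}
Let $\varphi$ range over the CNF formulas that have at least one clause and no
empty or tautological clause. Give each $\varphi$ its own Boolean variables, by
including $\varphi$ in their names, and one further variable $y_\varphi$ of its
own. Let $\Cat$ consist of all the constraints
\[
a_\varphi:\ \neg y_\varphi\vee\varphi
\qquad\text{and}\qquad
b_\varphi:\ y_\varphi .
\]

If $S=\{a_\varphi\}$, then $\iv(S)$ is the whole scope, so one satisfying and
one falsifying assignment represent $(S,\iv(S))$. For the first, set
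$y_\varphi=0$. For the second, set $y_\varphi=1$ and falsify the first clause of
$\varphi$. Any other non-empty $S$ contains some $b_\varphi$ or two constraints
with disjoint scopes. Then $|\iv(S)|\leq1$, and we can list all assignments of
$\iv(S)$. Hence $\Cat$ is cooperating.

The instance with constraints $a_\varphi$ and $b_\varphi$ can be built in
polynomial time, and has a solution exactly when $\varphi$ is satisfiable. It
has two blocks, so its twDD is at most $1$. Let $\Hyp$ consist of the
hypergraphs of these instances.
\qed
\end{proof}

The concrete catalogues of~\cite[Theorem~2]{CJTZ} meet both conditions. The
following argument adapts the one given there. It takes the domains to be listed
in the input.

\begin{proposition}\label{prop:examples}
Fix $d$. Suppose that each member of $\Cat$ is a table constraint, a negative
constraint, or a counting constraint whose variables have at most $d$ domain
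values in total. Then $\Cat$ is cooperating and block-cooperating.
\end{proposition}
\begin{proof}
We represent $(S,X)$ for an arbitrary $X\subseteq\iv(S)$. Let $F$ be the set of
restrictions to $X$ of the entries of the table and negative constraints in $S$,
and put $q=|F|+1$. If $S$ contains a counting constraint, let the \emph{profile}
of an assignment record how often each value occurs. Otherwise give all
assignments the same profile.

Two assignments of $X$ outside $F$ with the same profile have the same
extensions. Indeed, under any common completion both falsify every table
constraint, both satisfy every negative constraint, and no counting constraint
separates them. It therefore suffices to output $F$ together with $q$
assignments of each profile, or all of them if there are fewer.

We build these one variable at a time, starting from the empty assignment. At
each step we extend the retained assignments in every possible way, and keep $q$
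of each profile, or all if there are fewer. If some assignment is not generated,
then its prefix was not retained. By induction, $q$ prefixes with the same
profile were retained, and extending them by the same value generates $q$
assignments with the required profile. Each step has at most $(|X|+1)^d$
profiles, so the construction takes polynomial time.
\qed
\end{proof}

\section{A Polynomial-time Algorithm}\label{sec:main}

In this section we prove the main result. The algorithm compares tables of
representatives, and evaluates only the original constraints. A tree
decomposition appears in the analysis, but is never computed.

\begin{theorem}\label{thm:main}
If $\Cat$ is a block-cooperating catalogue and $\TDD(\Hyp)<\infty$, then
$\CSP(\Hyp,\Cat)$ is tractable.
\end{theorem}
\begin{proof}
Fix $k\geq\TDD(\Hyp)$. Given an instance $\langle V,C\rangle$, compute a set
$R_X$ representing $(S_X,X)$ for each block $X$. For each union $U$ of at most
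$k+1$ blocks, form a table $L_U$. Its rows are the assignments of $U$ that use a
member of $R_X$ on each block $X\subseteq U$ and satisfy all constraints with
scope inside $U$. While a row of one table agrees with no row of some other
table, delete that row. Accept if and only if no table ends up empty.

There are at most $(|V|+1)^{k+1}$ tables. Each is built from at most $r^{k+1}$
candidate rows, where $r\geq1$ is a polynomial bound on the sizes of the sets
$R_X$. Rows are only deleted, so the algorithm takes polynomial time.

Suppose that there is a solution $\theta$. For a block $X$, overwrite
$\theta|_X$ with a member of $R_X$ that has the same extensions. The constraints
in $S_X$ remain satisfied, and the others do not involve $X$, so we still have a
solution. No other block has changed. Doing this once for each block therefore
gives a solution that uses a member of $R_X$ on every block $X$. Its
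restrictions supply a row in every table. These rows agree with one another, so
none of them can be the first to be deleted, and the algorithm accepts.

Conversely, suppose that the algorithm accepts. Take a tree satisfying
(T1)--(T3), and root it anywhere. By (T1), each node $t$ has a table $L_{B_t}$.
Choose a surviving row at the root. Moving downwards, choose at each node a
surviving row that agrees with the one chosen at its parent; such a row exists
because the parent's row was not deleted. By (T3), these rows give each variable
exactly one value. By (T2), the resulting assignment satisfies every constraint.
\qed
\end{proof}

With Proposition~\ref{prop:rename}, this gives the result in terms of the
printed definition.

\begin{corollary}
If $\Cat$ is a cooperating catalogue closed under renaming and
$\TDD(\Hyp)<\infty$, then $\CSP(\Hyp,\Cat)$ is tractable.
\end{corollary}

We can now return to Example~\ref{ex:running}. Its constraints form a
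block-cooperating catalogue by Proposition~\ref{prop:examples}, and its twDD is
$1$ by Example~\ref{ex:width}. Hence Theorem~\ref{thm:main} shows that this
family is tractable.

\section{Summary and Future Work}

We have given a direct proof that block-cooperation and bounded twDD ensure
tractability. Working on the original instance removes the tasks that come with
quotients: defining new constraints on equivalence classes, checking that those
definitions are sound, and keeping track of cooperation and of the hypergraph
through a sequence of modified instances. The appeal to an external treewidth
theorem is replaced by the last paragraph of the proof.

We have also shown that the printed definition of cooperation suffices for
catalogues closed under renaming, and that it does not suffice in general unless
$\mathrm P=\mathrm{NP}$. The algorithm needs representatives only for the blocks
of its input. The printed definition is therefore also enough when twDD is
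bounded and every block $X$ equals $\iv(S_X)$. It would be interesting to know
exactly which classes of hypergraphs are tractable over every cooperating
catalogue in the printed sense.

\end{document}
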